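# Robust Capacity Planning for Projects with Many Uncertain Factors: Compact Approximations and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A project company reserves outsourced capacity before task durations are known, and later fast tracks and crashes tasks. It minimizes a distributionally robust riskiness index of total cost. Conejo, Hall, Long and Zhang prove that this problem can be solved in finitely many steps, using a formulation whose size is exponential in the number of uncertain factors. We analyze a single mixed-integer program whose size is polynomial when the number of joint dispersion constraints is fixed. Its risk is at most the optimal risk of the instance in which the fluctuations are multiplied by a factor $\beta$. We assume that there is no hard deadline, and that each joint bound tolerates a fixed multiple of the effect of one factor.

For every precedence network, $\beta=O(\rho(\log m+\sqrt r)\log^{3/2}m)$. Here $m$ is the problem size, $\rho$ is the largest ratio of a factor's range to its mean absolute deviation, and $r$ is the rank of the loadings that are not task-specific. If the whole loading matrix has fixed rank, we obtain $\beta=1+\epsilon$. The size is then also polynomial in $\rho/\epsilon$, and the required tolerance grows as $1/\epsilon$. For the first program, the dependence on $\rho$ and on $r$ is in each case optimal up to logarithmic factors. Unless NP = coNP, no program constructed in polynomial time achieves a constant $\beta<17/16$ for task-specific factors.

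*Key words:* project management, capacity reservation, distributionally robust optimization, decision rules, electrical flows

## 1. Introduction

Many projects depend on outside providers, whose capacity must be booked before anyone knows which tasks will run late. Booking too much wastes reservation fees. Booking too little leaves the manager unable to recover lost time. The decision is harder still because the joint distribution of delays is rarely known.

Conejo et al. (2021) model this decision as a two-stage distributionally robust problem. Their Theorem 3 reformulates it as a mixed-integer linear program (MILP) with one copy of the operational decisions for each scenario. Their main result, Theorem 4, states that a column-and-constraint generation algorithm, built on Zeng and Zhao (2013), solves this MILP in finitely many steps. However, the number of scenarios is exponential in the number of uncertain factors, and their largest experiment has seven factors. A project in which each task can be delayed for its own reasons has as many factors as tasks. This paper asks what a formulation of polynomial size can guarantee for such projects.

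Recent decomposition methods generate distributions (Tian and Zeng 2026) or dual extreme points (Qi and Yang 2026), but do not give formulations of polynomial size. Compact exact formulations are known under special structure, such as marginal information without crashing (Meilijson and Nádas 1979) or supermodular recourse costs (Long et al. 2024). For general linear programs, marginal information already makes the worst-case expectation intractable (Chen et al. 2022).

The usual alternative is an affine decision rule (Ben-Tal et al. 2004), possibly lifted (Georghiou et al. 2015) or chosen separately for each of several events (Chen et al. 2020). Cohen et al. (2007) and Goh and Hall (2013) use such rules for crashing. Our formulation belongs to this family, and our contribution is its guarantee. The closest earlier guarantees bound the cost ratio in robust covering problems. Bertsimas and Goyal (2012) obtain a ratio of the order of the square root of the dimension. El Housni and Goyal (2021) obtain $O(\log n/\log\log n)$ for budgeted uncertainty and a nonnegative recourse matrix. They also show that the ratio can be unbounded for a network matrix, which is the kind of matrix that precedence constraints produce. Wiesemann et al. (2012) give related negative examples for project networks.

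A ratio of objective values is also unsuitable here, because a small change in the data can move the riskiness index from nearly zero to infinity. Following Ben-Tal and Nemirovski (2002), we instead ask by how much the uncertainty must be enlarged to account for the loss. Costs, capacities and the target stay fixed.

Our contributions are as follows. They use the assumptions summarized in the abstract and stated in Sections 2 and 3.

1. For a fixed number of joint constraints, we replace the exponential formulation by one MILP of polynomial size, with no additional binary variables. On every precedence network, the enlargement is polylogarithmic when $\rho$ and $r$ are bounded (Theorem 1). We know of no earlier guarantee of this order for adaptive crashing.
2. For loading matrices of fixed rank, we reduce the enlargement to $1+\epsilon$ (Theorem 2).
3. We prove the inequality for circulations on which Theorem 1 rests (Lemma 5). It follows from an extension of the localization theorem for electrical flows (Schild et al. 2018, Gurel-Gurevich et al. 2026).
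4. We show that the first program must lose in each of $\rho$, $r$ and $m$ (Theorem 3). We also show that some loss is unavoidable for every compact program, unless NP = coNP (Theorem 4).

These are approximation results. They bound the size of a MILP and not its solution time, since the reservation problem is NP-hard even without uncertainty (Conejo et al. 2021, Theorem 2).

Section 2 states the model. Section 3 develops the formulation and its guarantees. Section 4 gives the lower bounds, and Section 5 concludes. The proofs follow the references.

## 2. Model

Section 2.1 describes the decisions, and Section 2.2 the uncertainty and the objective. Both follow Conejo et al. (2021).

### 2.1. Problem description and motivation

We write $[N]=\{1,\dots,N\}$. Absolute values of vectors and matrices are taken entrywise. For a matrix, $\|\cdot\|$ is the spectral norm.

There are $N$ tasks, and $n'\to n$ means that task $n'$ precedes task $n$. The company first chooses binary vectors $(x,y)\in\Lambda$, which reserve general and customized capacity. The set $\Lambda$ is described by linear constraints.

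After observing the delays $z$, the company chooses completion times $c$, fast tracking $w^F$, crashing $w^C$ and makespan $\sum_jv_j$. The index $j$ runs over linear cost segments. The total cost $h(x,y,z)$ is the minimum of
$$u_x^Tx+u_y^Ty+g_F^Tw^F+g_C^Tw^C+d^Tv$$
subject to
$$c_n-c_{n'}+w^F_{n'n}+\sum_jw^C_{jn}\ge b_n+z_n,\qquad n'\to n,\tag{1}$$
$$0\le c_n\le\sum_jv_j,\qquad n\in[N],\tag{2}$$
$$\sum_n\theta_n\sum_jw^C_{jn}\le a^Tx,\tag{3}$$
$$\sum_jw^C_{jn}\le\bar e_ny_n\quad\text{if task $n$ needs customized capacity},\tag{4}$$
$$0\le w^F\le e^F,\qquad0\le w^C\le e^C,\qquad0\le v\le e^V.\tag{5}$$

All data are rational. Costs, limits and capacities are nonnegative. We assume throughout that the last makespan segment has no upper limit. Thus there is no hard deadline, and $h$ is finite for all $z$.

### 2.2. Uncertainties and risk

Every uncertain factor has finite support. The planner may choose some factors to be *listed*. Their joint outcome $\vartheta$ takes $I_0$ values, which will be enumerated. The remaining factors $\delta_1,\dots,\delta_K$ are *compressed*, and $\delta_k$ takes values $\delta_{kl}$, $l\in[L_k]$. The delays are
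$$z=z^0(\vartheta)+Z\delta .$$

The ambiguity set $\mathcal P$, assumed nonempty, contains all distributions of $(\vartheta,\delta)$ such that
$$\mathbb E\chi^0(\vartheta)\le\sigma^0,\qquad\mathbb E\chi^{S,k}(\delta_k)\le\sigma^{S,k}\ \ (k\in[K]),\qquad\mathbb E\chi_j(\xi_j^T\delta)\le\sigma_j\ \ (j\in[J]).\tag{6}$$
The functions $\chi^0$ and $\chi^{S,k}$ are arbitrary and vector-valued. Each $\chi_j$ is convex and piecewise linear, and $\xi_j\ne0$. No constraint may involve both listed and compressed factors, although the two groups may be dependent. Listing all factors gives the original model.

For each $k$, fix a *reference marginal* $\mathbb Q_k$ that satisfies the individual constraints on $\delta_k$ and is not a point mass. An empirical marginal is a natural choice. After an affine change of each factor, we may assume that $\mathbb Q_k$ has mean $0$ and that $\max_l\delta_{kl}-\min_l\delta_{kl}=1$. We use this normalization from now on, and define
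$$d_k=\min_{a}\mathbb E_{\mathbb Q_k}|\delta_k-a|,\qquad\rho=\max_k1/d_k .$$

We call a matrix *$r$-local* if it is the sum of a matrix with at most one nonzero entry per row and a matrix of rank at most $r$. Let $r$ be such that $Z^T$ is $r$-local. For example, each task may have any number of factors of its own, and $r$ further factors may affect all tasks.

Let $\tau$ be the cost target. Let $\max_{\ell\in[M]}\{\bar a_\ell w+\bar b_\ell\}$, with $\bar a_\ell\ge0$, be the disutility of exceeding it by $w$. For given $(x,y,\alpha)$, put
$$H(z)=\max_{\ell\in[M]}\{\bar a_\ell(h(x,y,z)-\tau)+\bar b_\ell\alpha\}.$$
Problem $\mathrm P(t)$ is
$$\alpha^*(t)=\min\Big\{\alpha\ge\alpha_0:\ (x,y)\in\Lambda,\ \ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}H\big(z^0(\vartheta)+tZ\delta\big)\le0\Big\},\tag{7}$$
where $\alpha_0>0$ is a small tolerance and $\min\emptyset=\infty$.

Problem $\mathrm P(1)$ is problem (18) of Conejo et al. (2021), which minimizes the underperformance riskiness index. In $\mathrm P(t)$, the fluctuations of the compressed factors around their reference means have $t$ times the effect.

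**Example 1.** The factors in the main experiment of Conejo et al. (2021) are beta-binomial on $\{0,\dots,6\}$, which gives $\rho=36/7$. The matrix $Z$ has rank one, and $J=1$.

## 3. Solution Procedure

We first expose the network structure of the operational problem.

**Proposition 1.** *There are a matrix $A$ and a vector $q$, affine in $(x,y,\alpha)$, such that*
$$H(z)=\min\{\omega:\ AX\ge q+Ez,\ X=(\pi,\omega)\}.\tag{8}$$
*The rows consist of one capacity row, $M$ disutility rows, and difference constraints on $\pi$. The number of difference constraints is linear in the size of (1)–(5). The 0–1 matrix $E$ places each $z_n$ in exactly one difference constraint.*

Let $m$ be the number of difference constraints plus $K+J+4$.

Let $\Phi$ be the set of vectors $\phi=(\phi_{kl})$ in which each block $(\phi_{kl})_l$ is a probability vector. Put $\delta(\phi)_k=\sum_l\delta_{kl}\phi_{kl}$. The outcomes of $\delta$ correspond to the vertices of $\Phi$.

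Divide the range of each form $\xi_j^T\delta(\phi)$ into $K$ closed intervals of length at most $\|\xi_j\|_\infty$. A *basic cell* $i$ specifies an outcome $\vartheta^i$ and one interval for each $j$. Let $R_i$ be the polytope of all $\phi\in\Phi$ whose forms lie in these intervals. Empty cells are discarded. Cells may be subdivided by further linear inequalities, in which case they keep their intervals.

Let $\eta_{ij}$ minimize $\chi_j$ on the $j$th interval of cell $i$, and define the affine map
$$\chi^i(\phi)=\Big(\chi^0(\vartheta^i),\ \big(\textstyle\sum_l\phi_{kl}\chi^{S,k}(\delta_{kl})\big)_{k},\ \big(\chi_j(\eta_{ij})\big)_{j}\Big).$$
Let $\sigma$ collect the bounds in (6).

Program (C) minimizes $\alpha\ge\alpha_0$. Its other variables are $(x,y)\in\Lambda$, multipliers $(\lambda_0,\lambda)$, and the coefficients of an affine rule $X^i(\phi)=(\pi^i(\phi),\omega^i(\phi))$ for each cell. Its constraints are
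$$AX^i(\phi)\ge q+E\big(z^0(\vartheta^i)+Z\delta(\phi)\big)\qquad\text{for all $i$ and }\phi\in R_i,\tag{9}$$
$$\omega^i(\phi)\le\lambda_0+\lambda^T\chi^i(\phi)\qquad\text{for all $i$ and }\phi\in R_i,\tag{10}$$
$$\lambda_0+\lambda^T\sigma\le0,\qquad\lambda\ge0.\tag{11}$$

**Proposition 2.** *Program (C) is a MILP whose only integer variables are $x$ and $y$. Its size is the number of cells times a polynomial in the length of the data and of one cell's description. Every $(x,y,\alpha)$ that is feasible for (C) is feasible for $\mathrm P(1)$.*

It remains to show that (C) is not too conservative. Define
$$\mathcal S=\{s\in[-1,1]^K:\ |\xi_j^Ts|\le\|\xi_j\|_\infty,\ j\in[J]\}.$$
We say that the cells have *excess* $\kappa>0$ if the following holds for every $(x,y,\alpha)$, every cell $i$ and every $\bar\phi\in R_i$. With $\bar z=z^0(\vartheta^i)+Z\delta(\bar\phi)$, there are $s\in\mathcal S$ and a rule $X^i$ satisfying (9) such that
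$$\omega^i(\bar\phi)\le\tfrac12H(\bar z+\kappa Zs)+\tfrac12H(\bar z-\kappa Zs).\tag{12}$$

The next result turns this comparison with two scenarios into a comparison with a member of $\mathcal P$.

**Lemma 1.** *Suppose that the cells have excess $\kappa$, and let $\beta=1+\rho\kappa$. Suppose also that*
$$\chi_j\Big(\pm\tfrac{\beta}{\beta-1}(J+1)\|\xi_j\|_\infty\Big)\le\sigma_j,\qquad j\in[J].\tag{13}$$
*Then every $(x,y,\alpha)$ that is feasible for $\mathrm P(\beta)$ is feasible for (C).*

Both sides of (12) can be studied through linear programming duality.

**Lemma 2.** *Fix $(x,y,\alpha)$, a vector $\bar z$, and a matrix $W$ with columns $W_k\in\mathbb R^N$. There is a vector $p\ge0$ for which the set $\mathcal C=\{f:A^Tf=0,\ |f|\le p\}$ has the following properties.*

*(i) Some affine map $X(s)=(\pi(s),\omega(s))$ satisfies $AX(s)\ge q+E(\bar z+Ws)$ whenever $\|s\|_\infty\le1$, and*
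$$\omega(0)=p^T(q+E\bar z)+\sum_k\max_{f\in\mathcal C}f^TEW_k .$$

*(ii) For all $f\in\mathcal C$ and $\zeta\in\mathbb R^N$,*
$$\tfrac12H(\bar z+\zeta)+\tfrac12H(\bar z-\zeta)\ge p^T(q+E\bar z)+f^TE\zeta .$$

In (i), each factor may use its own vector $f$. In (ii), one vector must serve all factors. Apart from two linear conditions, these vectors are circulations. We therefore show that one circulation can do nearly as well as many.

Consider a loopless directed multigraph with resistances $\varrho_e>0$. Its *cycle projection* $P$ is the orthogonal projection onto $\{(\sqrt{\varrho_e}f_e)_e: f\text{ is a circulation}\}$. The following result is known. It sharpens an $O(\log^2n)$ bound of Schild et al. (2018).

**Lemma 3** (Gurel-Gurevich et al. 2026). *If the graph has at most $n$ nodes, then $\big\||I-P|\big\|\le2\ln n$.*

We need to multiply $P$ by weights unrelated to the resistances, and still compare with the norm of the product. Lemma 3 does not give this directly, since $\|DP\|$ can be far smaller than $\|D\|$. Put
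$$\Gamma(m,r)=(1+2\ln3m+2\sqrt r)\log_2m,\qquad\gamma(m,r)=\sqrt{\pi\ln2m}\;\Gamma(m,r).$$

**Lemma 4.** *Let $m\ge4$, let the graph have at most $m$ arcs, and let $D$ be $r$-local with at most $m$ rows. Then $\big\||DP|\big\|\le\Gamma(m,r)\|DP\|$.*

**Lemma 5.** *Under the same hypotheses, let $\mathcal C_0$ be the set of circulations with $|f|\le p$, for any $p\ge0$. Then*
$$\sum_k\max_{f\in\mathcal C_0}(Df)_k\le\gamma(m,r)\max_{f\in\mathcal C_0}\|Df\|_1 .$$

The capacity row, the disutility rows and the joint constraints can now be treated as perturbations of low rank.

**Lemma 6.** *The basic cells have excess $\kappa_0=\big(J+(J+1)^2\big)\big(2+3\gamma(m,r+2J)\big)$.*

These results lead to the following procedure.

**Algorithm Compact**

1. Normalize the compressed factors and form the cells.
2. Solve (C). Output its value $\hat\alpha$ and, if this is finite, the reservations and the rules.

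**Theorem 1.** *In the model of Section 2, suppose that $\chi_j(\pm2(J+1)\|\xi_j\|_\infty)\le\sigma_j$ for all $j\in[J]$. With the basic cells, Algorithm Compact solves one MILP, whose size is $I_0K^J$ times a polynomial in the input length. The reservations it outputs have risk at most $\hat\alpha$ in $\mathrm P(1)$, and*
$$\alpha^*(1)\le\hat\alpha\le\alpha^*(\beta),\qquad\beta=1+\rho\kappa_0 .$$
*For fixed $J$, we have $\beta=O\big(\rho(\log m+\sqrt r)\log^{3/2}m\big)$.*

If there are no task-specific factors and the rank is fixed, subdividing the cells removes almost all of the loss. Grids of this kind are standard in low-rank optimization (Mittal and Schulz 2013).

**Theorem 2.** *In the model of Section 2, let $Z$ have rank $r\ge1$, and let $\epsilon>0$. Suppose that $\chi_j(\pm(1+1/\epsilon)(J+1)\|\xi_j\|_\infty)\le\sigma_j$ for all $j\in[J]$. There is a family of at most $I_0K^J\lceil K\rho r/\epsilon\rceil^r$ cells for which*
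$$\alpha^*(1)\le\hat\alpha\le\alpha^*(1+\epsilon).$$
*For fixed $r$ and $J$, these cells can be constructed in time polynomial in the input length, $I_0$ and $\rho/\epsilon$.*

**Remark 1.** If all factors are listed, then $\mathrm P(t)$ does not depend on $t$, and (C) is the exact reformulation of Conejo et al. (2021). Each factor that is compressed instead of listed divides $I_0$ by the size of its support.

**Remark 2.** Solving (C) again with $Z/\beta$ in place of $Z$ gives a lower bound on $\alpha^*(1)$. Two compact programs therefore bracket the true optimum.

**Remark 3.** The conditions on $\sigma_j$ are vacuous when $J=0$. They are also mild for many comparable factors. Suppose that $\chi_j(w)=|w|$, that $\xi_j=(1,\dots,1)$, and that $\sigma_j$ admits independent factors with the reference marginals. For bounded $\rho$, this gives $\sigma_j=\Omega(\sqrt K)$, whereas Theorem 1 requires only $\sigma_j\ge2(J+1)$.

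## 4. Limits of the Guarantees

The instances in this section have $J=0$, no listed factors and linear disutility. We say that (C) *loses more than $t$* on an instance if $\mathrm P(t)$ is feasible but (C) is not.

**Theorem 3.** *With the basic cells, program (C) loses more than $t$ on some instance in each of the following cases, for any integer $L\ge1$ and any $t>0$ in the stated range.*

*(a) $\rho=2$, $r=0$, $m=O(4^L)$ and $t<\sqrt L$.*

*(b) $\rho=2$, $r=2^L$, $m=O(r)$ and $t<\sqrt r$.*

*(c) $\rho=2^L$, $r=0$, $m=O(\rho)$ and $t<(\rho-1)/(L+1)$.*

Parts (b) and (c) match Theorem 1 up to logarithmic factors. Part (a) shows that a power of $\log m$ is necessary. The final result applies to every formulation.

**Theorem 4.** *Fix a rational $\beta$ with $1\le\beta<17/16$. Unless NP = coNP, no polynomial-time algorithm constructs a MILP that is feasible whenever $\mathrm P(\beta)$ is feasible, and infeasible whenever $\mathrm P(1)$ is infeasible. This holds even when $\rho=2$ and $r=J=0$.*

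In particular, under this hypothesis, no exact reformulation can be constructed in polynomial time. Nor does Theorem 2 extend to task-specific factors.

## 5. Concluding Remarks

Under the stated assumptions, scenario enumeration can be replaced by one compact program, at a price measured in the size of the fluctuations. The results separate three sources of difficulty. For bounded $\rho$, task-specific factors cost only a polylogarithmic factor, however numerous they are and whatever the precedence network. Shared factors cost about the square root of their rank. Rare delays, for which $\rho$ is large, are the most expensive, so these are the factors that a planner should list.

We have not tested the formulation numerically, and the constants in Theorem 1 are too large to predict its performance on small projects. Three questions remain open. First, the exponent of $\log m$ for (C) lies between $1/2$ and $5/2$. Second, another formulation might achieve a constant factor for bounded $\rho$ and $r$. Third, our size bound is exponential in $J$, and we do not know whether this is necessary under our conditions on the joint bounds.

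## References

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99** 351–376.

Ben-Tal, A., A. Nemirovski. 2002. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization* **12** 811–833.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* **134** 491–531.

Chen, L., W. Ma, K. Natarajan, D. Simchi-Levi, Z. Yan. 2022. Distributionally robust linear and discrete optimization with marginals. *Operations Research* **70** 1822–1834.

Chen, Z., M. Sim, P. Xiong. 2020. Robust stochastic optimization made easy with RSOME. *Management Science* **66** 3329–3339.

Cohen, I., B. Golany, A. Shtub. 2007. The stochastic time–cost tradeoff problem: A robust optimization approach. *Networks* **49** 175–188.

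Conejo, A.J., N.G. Hall, D.Z. Long, R. Zhang. 2021. Robust capacity planning for project management. *INFORMS Journal on Computing* **33** 1533–1550. Result numbers refer to the manuscript version.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research* **46** 674–711.

Georghiou, A., W. Wiesemann, D. Kuhn. 2015. Generalized decision rule approximations for stochastic programming via liftings. *Mathematical Programming* **152** 301–338.

Goh, J., N.G. Hall. 2013. Total cost control in project management via satisficing. *Management Science* **59** 1354–1372.

Gurel-Gurevich, O., A. Nachmias, S. Sachdeva. 2026. A tight bound on localization of electrical flows. Preprint.

Håstad, J. 2001. Some optimal inapproximability results. *Journal of the ACM* **48** 798–859.

Long, D.Z., J. Qi, A. Zhang. 2024. Supermodularity in two-stage distributionally robust optimization. *Management Science* **70** 1394–1409.

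Meilijson, I., A. Nádas. 1979. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* **16** 671–677.

Mittal, S., A.S. Schulz. 2013. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming* **141** 103–120.

Nemirovski, A., C. Roos, T. Terlaky. 1999. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming* **86** 463–473.

Newman, I., Y. Rabinovich. 2003. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete & Computational Geometry* **29** 77–81.

Qi, J., C. Yang. 2026. Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization. arXiv:2608.06821.

Schild, A., S. Rao, N. Srivastava. 2018. Localization of electrical flows. *Proceedings of SODA 2018*.

Tian, Y., B. Zeng. 2026. A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123.

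Wiesemann, W., D. Kuhn, B. Rustem. 2012. Robust resource allocations in temporal networks. *Mathematical Programming* **135** 437–471.

Zeng, B., L. Zhao. 2013. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters* **41** 457–461.

## Proofs of Statements

### EC.1. Proof of Proposition 1

Introduce a free start time $s_n$ for each task. Replace (1) by
$$c_n+\sum_jw^C_{jn}-s_n\ge b_n+z_n\quad(n\in[N]),\qquad s_n\ge c_{n'}-w^F_{n'n}\quad(n'\to n).$$
Eliminating $s_n$ recovers (1).

Take as coordinates of $\pi$ the quantities
$$s_n,\qquad c_n,\qquad c_n+\sum_{i\le j}w^C_{in},\qquad c_{n'}-w^F_{n'n},\qquad\sum_{i\le j}v_i,$$
together with an origin fixed at $0$. This change of variables is invertible. Every constraint except (3) now bounds a difference of two coordinates.

The operational cost is a linear function $g^T\pi$. Add the rows
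$$\omega-\bar a_\ell g^T\pi\ge\bar a_\ell(u_x^Tx+u_y^Ty-\tau)+\bar b_\ell\alpha,\qquad\ell\in[M].$$
Since $\bar a_\ell\ge0$, minimizing $\omega$ gives $H(z)$. Q.E.D.

### EC.2. Proof of Proposition 2

Each row of (9) and (10) requires an affine function of $\phi$ to be nonnegative on the nonempty polytope $R_i$. Its coefficients are affine in the decision variables. Linear programming duality replaces this requirement by polynomially many linear constraints and continuous variables.

Given a scenario $(\vartheta,\delta)$, choose a cell $i$ with $\vartheta^i=\vartheta$ that contains the corresponding vertex $\phi$. By (8)–(10),
$$H(z^0(\vartheta)+Z\delta)\le\omega^i(\phi)\le\lambda_0+\lambda^T\chi^i(\phi).$$
The vector $\chi^i(\phi)$ is bounded above by the functions in (6), evaluated at this scenario. Under any member of $\mathcal P$, the expectation is therefore at most $\lambda_0+\lambda^T\sigma\le0$. Q.E.D.

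### EC.3. Proof of Lemma 1

Fix $(x,y,\alpha)$ feasible for $\mathrm P(\beta)$.

*Step 1: duality.* Call $(\nu_i,\phi^i)_i$ a *relaxed distribution* if $\nu$ is a probability vector, $\phi^i\in R_i$, and $\sum_i\nu_i\chi^i(\phi^i)\le\sigma$. In the variables $(\nu_i,\nu_i\phi^i)$, these form a polytope. It is nonempty: assign each scenario to a cell, and take the cell probabilities and conditional means under a member of $\mathcal P$.

For fixed rules, linear programming duality shows that (10) and (11) can be satisfied if and only if
$$\sum_i\nu_i\omega^i(\phi^i)\le0\tag{EC.1}$$
for every relaxed distribution. The left side is bilinear, and the rules satisfying (9) form a polyhedron. By the minimax theorem for linear programs, it suffices to find rules satisfying (9) and (EC.1) for each relaxed distribution separately.

Fix a relaxed distribution. Let $\bar z^i$, $s^i$ and $X^i$ be given by (12) with $\bar\phi=\phi^i$.

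*Step 2: tilting the reference marginals.* Let $t_k(\delta_k)$ be the sign of $\delta_k$ minus a median of $\mathbb Q_k$. Choose its value at the median in $[-1,1]$ so that $\mathbb E_{\mathbb Q_k}t_k=0$. Then $\mathbb E_{\mathbb Q_k}[t_k\delta_k]=d_k\ge1/\rho$. Define
$$\psi^{i,\pm}_{kl}=\mathbb Q_k(\delta_{kl})\Big(1\pm\frac{s^i_k\,t_k(\delta_{kl})}{\rho d_k}\Big),\qquad\phi^{i,\pm}=\frac1\beta\phi^i+\Big(1-\frac1\beta\Big)\psi^{i,\pm}.$$
The two vectors $\psi^{i,\pm}$ belong to $\Phi$, and their average consists of the reference marginals. Also $\delta(\psi^{i,\pm})=\pm s^i/\rho$. Hence
$$\beta\,\delta(\phi^{i,\pm})=\delta(\phi^i)\pm\kappa s^i.\tag{EC.2}$$

*Step 3: rounding.* We use the usual Shapley–Folkman argument. For $\phi\in\Phi$, consider the polytope of points of $\Phi$ at which the $J$ forms take the same values as at $\phi$. It is defined by nonnegativity and $K+J$ equations. Each vertex therefore has at most $J$ blocks that are not integral.

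Write $\phi$ as the mean of a random vertex, and draw each $\delta_k$ from the corresponding block of that vertex. The resulting $\delta$ has marginals $\phi$, and always satisfies
$$|\xi_j^T(\delta-\delta(\phi))|\le J\|\xi_j\|_\infty,\qquad j\in[J].$$

Now define $\mathbb P$ as follows. Draw $i$ from $\nu$, and draw an independent fair sign. Set $\vartheta=\vartheta^i$, and round $\phi^{i,\pm}$ to obtain $\delta$.

*Step 4: $\mathbb P\in\mathcal P$.* The constraints on $\vartheta$ hold by the definition of a relaxed distribution. The marginal of $\delta_k$ is a mixture of $\sum_i\nu_i(\phi^i_{kl})_l$ and $\mathbb Q_k$. Both satisfy the individual constraints.

For a joint constraint, we have $|\xi_j^T\delta(\phi^i)-\eta_{ij}|\le\|\xi_j\|_\infty$ and $|\xi_j^Ts^i|/\rho\le\|\xi_j\|_\infty$. Together with Step 3, this gives
$$|\xi_j^T\delta-\eta_{ij}/\beta|\le(J+1)\|\xi_j\|_\infty .$$
Thus $\xi_j^T\delta=\eta_{ij}/\beta+(1-1/\beta)w$, where $w$ lies between the two arguments in (13). By convexity,
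$$\mathbb E_{\mathbb P}\chi_j(\xi_j^T\delta)\le\frac1\beta\sum_i\nu_i\chi_j(\eta_{ij})+\Big(1-\frac1\beta\Big)\sigma_j\le\sigma_j .$$

*Step 5: conclusion.* The function $H$ is convex by (8). Condition on $i$ and the sign, and apply Jensen's inequality, (EC.2) and (12):
$$0\ge\mathbb E_{\mathbb P}H(z^0(\vartheta)+\beta Z\delta)\ge\sum_i\nu_i\,\frac{H(\bar z^i+\kappa Zs^i)+H(\bar z^i-\kappa Zs^i)}2\ge\sum_i\nu_i\omega^i(\phi^i).$$
This is (EC.1). Q.E.D.

### EC.4. Proof of Lemma 2

The map $X(s)=X^0+\sum_ks_kX^k$ is feasible on the cube if and only if
$$AX^0-q-E\bar z\ge\sum_k|EW_k-AX^k| .$$
Minimize $\omega^0$ subject to this system. It is feasible: take $X^k=0$, and let $X^0$ be feasible for the delays $\bar z+\sum_k|W_k|$. Its value is at least $H(\bar z)$.

Let $e_\omega$ be the unit vector of the coordinate $\omega$. The dual program is
$$\max\Big\{p^T(q+E\bar z)+\sum_k(f^k)^TEW_k:\ A^Tp=e_\omega,\ p\ge0,\ A^Tf^k=0,\ |f^k|\le p\Big\}.$$
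Taking an optimal $p$ proves (i).

For $f\in\mathcal C$, both $p+f$ and $p-f$ are dual feasible for (8). Hence
$$H(\bar z\pm\zeta)\ge(p\pm f)^T(q+E\bar z\pm E\zeta).$$
Averaging proves (ii). Q.E.D.

### EC.5. Proof of Lemma 3

We include the heat-kernel argument of Gurel-Gurevich et al. (2026) to fix the constant. Discard isolated nodes. Let $B$ be the arc–node incidence matrix, let $C=\operatorname{diag}(1/\varrho_e)$, and let $L=B^TCB$. Then
$$\Pi:=I-P=C^{1/2}BL^+B^TC^{1/2}.$$
It suffices to bound $x^T|\Pi|x$ for a positive unit vector $x$.

Give node $a$ the mass $\mu_a=\frac12\sum_{e\ni a}x_e^2$. These masses sum to one. With $G=\operatorname{diag}(\mu)$, define
$$h^a_t=\exp(-tG^{-1}L)\,G^{-1}\mathbf 1_a .$$
This is a probability density with respect to $\mu$. For $t>0$, it is positive exactly on the component of $a$.

We have $\sum_a\mu_ah^a_t(h^a_t)^T=\exp(-2tG^{-1}L)G^{-1}$. Integrating over $t$ gives
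$$\Pi=2\int_0^\infty\sum_a\mu_a\,(C^{1/2}Bh^a_t)(C^{1/2}Bh^a_t)^T\,dt .$$

For $u,w>0$, we have $(u-w)^2\le\frac{u+w}2(u-w)(\ln u-\ln w)$. For $h=h^a_t$, the Cauchy–Schwarz inequality therefore gives
$$\big(x^T|C^{1/2}Bh|\big)^2\le\Big(\sum_b\mu_bh(b)\Big)\sum_e\frac{(Bh)_e(B\ln h)_e}{\varrho_e}=-\frac d{dt}\sum_b\mu_bh(b)\ln h(b),$$
where the sums range over the component of $a$. The last sum starts at $\ln(1/\mu_a)$ and remains nonnegative. Consequently,
$$x^T|\Pi|x\le2\sum_a\mu_a\ln(1/\mu_a)\le2\ln n .$$
Q.E.D.

### EC.6. Proof of Lemma 4

The map $T\mapsto\||T|\|$ is a norm, and is bounded above by the Frobenius norm. Write $D=D_1+D_2$, where $D_1$ has at most one nonzero entry per row and $\operatorname{rank}D_2\le r$. We may assume that $T=DP$ has $\|T\|=1$. Put $T_1=D_1P$.

*Step 1: a family of networks.* Fix $t\ne0$. For each nonzero entry $(D_1)_{ke}$, insert in series with arc $e$ a new arc of resistance $t^2(D_1)_{ke}^2\varrho_e$. Orient it according to the sign of $t(D_1)_{ke}$. After isolated nodes are discarded, the new graph has at most $3m$ nodes.

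Apart from zero coordinates, its cycle projection projects onto $\{(u,tD_1u):u=Pu\}$. This projection equals
$$\begin{pmatrix}P\\tT_1\end{pmatrix}(I+t^2T_1^TT_1)^{-1}\begin{pmatrix}P\\tT_1\end{pmatrix}^T .$$
Its lower left block is $F(t)=tT_1(I+t^2T_1^TT_1)^{-1}$. This block lies off the diagonal, so Lemma 3 gives
$$\big\||F(t)|\big\|\le2\ln3m\qquad\text{for all real }t.$$

*Step 2: large singular values.* Since $T_1=T-D_2P$, at most $r$ singular values of $T_1$ exceed $1$. Split its singular value decomposition as $T_1=T_s+T_b$, where $T_b$ contains those values. Correspondingly, $F=F_s+F_b$, where
$$F_s(t)=tT_s(I+t^2T_s^TT_s)^{-1}.$$
The matrix $F_b(t)$ has rank at most $r$ and singular values at most $1/2$. Hence
$$\big\||F_s(t)|\big\|\le2\ln3m+\sqrt r/2 .$$

*Step 3: the derivative at zero.* Let $n\ge1$ be the least integer with $2^{2n+1}\ge\sqrt m$. Since $m\ge4$, we have $2n-1\le\frac12\log_2m$. Define the matrix polynomial
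$$G(t)=\sum_{j=0}^{n-1}(-1)^jt^{2j+1}T_s(T_s^TT_s)^j .$$
Since $\|T_s\|\le1$, we have $\|F_s(t)-G(t)\|\le|t|^{2n+1}$. For $|t|\le1/2$, this difference therefore has Frobenius norm at most $1$.

Bernstein's inequality states that a real polynomial $g$ of degree $k$ satisfies $|g'(0)|\le2k\max_{|t|\le1/2}|g(t)|$. By applying linear functionals, it extends to polynomials with values in a normed space. As $G'(0)=T_s$, we obtain
$$\big\||T_s|\big\|\le(1+2\ln3m+\sqrt r/2)\log_2m .$$

Finally, $T-T_s=T_b+D_2P$ has rank at most $2r$ and spectral norm at most $2$. Its Frobenius norm is at most $2\sqrt{2r}\le\frac32\sqrt r\log_2m$. Adding the two bounds proves the lemma. Q.E.D.

### EC.7. Proof of Lemma 5

Delete the arcs with $p_e=0$. Then delete the rows $D_k$ that vanish on the space $V$ of circulations. If no rows remain, there is nothing to prove. Let $S=\max_{f\in\mathcal C_0}\|Df\|_1$.

*Step 1: a Gaussian circulation.* This step uses the rounding idea of Nemirovski et al. (1999). Consider the positive semidefinite matrices $Y$ with range in $V$ and $Y_{ee}\le p_e^2$ for all $e$. Among them, maximize
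$$\sum_k(D_kYD_k^T)^{1/2}.$$
Let $\zeta_k$ be the terms at an optimum, and let $\Sigma=\sum_k\zeta_k$.

Every $\zeta_k$ is positive. Otherwise, mix in a fraction $\epsilon$ of a feasible matrix with range $V$. This gains order $\sqrt\epsilon$ and loses only $O(\epsilon)$.

Let $f$ be a centered Gaussian vector whose covariance is the optimal matrix. It is a circulation, so $\|Df\|_1\le S\max_e|f_e|/p_e$. Taking expectations gives $\sqrt{2/\pi}\,\Sigma\le S\sqrt{2\ln2m}$. Thus
$$\Sigma\le S\sqrt{\pi\ln2m}.\tag{EC.3}$$

*Step 2: resistances.* First-order optimality and homogeneity give
$$\sum_k\frac{D_kYD_k^T}{\zeta_k}\le\Sigma\max_e\frac{Y_{ee}}{p_e^2}$$
for every positive semidefinite $Y$ with range in $V$. Apply the minimax theorem to such matrices of trace one and to probability vectors on the arcs. It yields a probability vector $\mu$ with
$$\sum_k\frac{(Df)_k^2}{\zeta_k}\le\Sigma\sum_e\frac{\mu_ef_e^2}{p_e^2},\qquad f\in V.\tag{EC.4}$$
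Add $\epsilon>0$ to every $\mu_e$, which preserves (EC.4). Take the resistances $\varrho_e=\mu_e/p_e^2$, and let $P$ be their cycle projection.

*Step 3: localization.* Put
$$T=\operatorname{diag}(\zeta)^{-1/2}\,D\,\operatorname{diag}(\varrho)^{-1/2}P .$$
By (EC.4), $\|T\|\le\sqrt\Sigma$. Scaling rows and columns preserves $r$-locality. Lemma 4 therefore gives $\||T|\|\le\Gamma(m,r)\sqrt\Sigma$.

For $f\in\mathcal C_0$, the vector $u=(\sqrt{\varrho_e}f_e)_e$ satisfies $Pu=u$ and $|u|\le\sqrt\mu$. Hence
$$(Df)_k=\sqrt{\zeta_k}\,(Tu)_k\le\sqrt{\zeta_k}\,\big(|T|\sqrt\mu\big)_k .$$
The right side does not depend on $f$. Summing over $k$ and using the Cauchy–Schwarz inequality gives
$$\sum_k\max_{f\in\mathcal C_0}(Df)_k\le\Gamma(m,r)\,\Sigma\,\sqrt{1+m\epsilon}.$$
Let $\epsilon\to0$, and apply (EC.3). Q.E.D.

### EC.8. Proof of Lemma 6

We use a standard consequence of Auerbach's lemma. Let $\mathcal B$ be compact, convex and symmetric about the origin, and let $L$ be a linear map of rank at most $j$. Then there are points $b^1,\dots,b^j\in\mathcal B$ and linear functionals $\psi_1,\dots,\psi_j$ on the span of $\mathcal B$ with the following properties:

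- each $\psi_a$ vanishes on $\ker L$ and is bounded in absolute value by $1$ on $\mathcal B$;
- the map $Qs=s-\sum_a\psi_a(s)b^a$ takes values in $\ker L$.

To see this, choose points whose images form a basis of $L(\operatorname{span}\mathcal B)$ with largest absolute determinant. Let $\psi_a(s)$ be the coordinates of $Ls$ in that basis, and apply Cramer's rule. Pad with zeros if necessary. Observe that $Q$ fixes every point of the span that lies in $\ker L$, and that $Q\mathcal B\subseteq(j+1)\mathcal B$.

*Step 1: replacing $\mathcal S$ by a cube.* Let $Ls=(\xi_j^Ts)_j$. Apply this fact to $\mathcal S$, obtaining $b^a$, $\psi_a$ and $Q$. Apply it again to $[-1,1]^K$, obtaining $Q'$. Define linear maps
$$Fs=\big(\psi(s),\,Qs/(J+1)\big),\qquad G(t,s')=\sum_at_ab^a+(J+1)Q's' .$$
Then $GF$ is the identity, and $F$ maps $\mathcal S$ into the cube $[-1,1]^{J+K}$. Moreover, $G$ maps this cube into $c_J\mathcal S$, where $c_J=J+(J+1)^2$.

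Put $W=ZG$. Since $Q'-I$ has rank at most $J$, the matrix $W^T$ is $(r+2J)$-local. It has $J+K\le m$ rows.

Apply Lemma 2 to $\bar z$ and $W$. For $\phi\in R_i$, we have $\delta(\phi)-\delta(\bar\phi)\in\mathcal S$. Therefore the rule
$$X^i(\phi)=X\big(F(\delta(\phi)-\delta(\bar\phi))\big)$$
satisfies (9), and $\omega^i(\bar\phi)=\omega(0)$.

*Step 2: the other rows.* Put $D=W^TE^T$ and $S=\max_{f\in\mathcal C}\|Df\|_1$. The matrix $D$ is $(r+2J)$-local, and involves only the coordinates of the difference constraints.

Regard each difference constraint as an arc. Let $\mathcal C_0$ be the set of circulations on these arcs that are bounded by $p$. Extension by zeros embeds $\mathcal C_0$ in $\mathcal C$.

Define $L'f=(f_{\rm cap},\sum_\ell\bar a_\ell f_\ell)$, using the coordinates of the capacity and disutility rows. If $A^Tf=0$ and $L'f=0$, then the arc coordinates of $f$ satisfy flow conservation. At the origin, conservation follows by summing over the other nodes.

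Now apply the Auerbach fact to $\mathcal C$ and $L'$. It gives two fixed points $\hat b^1,\hat b^2\in\mathcal C$. Every $f\in\mathcal C$ is a combination of them with coefficients in $[-1,1]$, plus a vector whose arc coordinates lie in $3\mathcal C_0$. With $\gamma=\gamma(m,r+2J)$, Lemma 5 gives
$$\sum_k\max_{f\in\mathcal C}(Df)_k\le\|D\hat b^1\|_1+\|D\hat b^2\|_1+3\sum_k\max_{f\in\mathcal C_0}(Df)_k\le(2+3\gamma)S .$$

*Step 3: conclusion.* Choose $f\in\mathcal C$ and a sign vector $s^*$ with $f^TEWs^*=S$. Put $s=Gs^*/c_J\in\mathcal S$, so that $\kappa_0Zs=(2+3\gamma)Ws^*$. Lemma 2(i) and Step 2 give
$$\omega(0)\le p^T(q+E\bar z)+f^TE(\kappa_0Zs).$$
Lemma 2(ii) now gives (12). Q.E.D.

### EC.9. Proofs of Theorems 1 and 2

For Theorem 1, there are at most $I_0K^J$ basic cells. Proposition 2 gives the size, the feasibility of the output, and $\alpha^*(1)\le\hat\alpha$. Since $\beta\ge2$, we have $\beta/(\beta-1)\le2$. The hypothesis and the convexity of $\chi_j$ therefore imply (13). Lemmas 1 and 6 give $\hat\alpha\le\alpha^*(\beta)$.

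For Theorem 2, choose columns $Z_{k_1},\dots,Z_{k_r}$ with largest absolute determinant in a fixed basis of the range of $Z$. For fixed $r$, enumeration finds them in polynomial time. Cramer's rule gives
$$Z\delta=\sum_{a=1}^r(\psi_a^T\delta)Z_{k_a},\qquad\|\psi_a\|_\infty\le1 .$$
Each form $\psi_a^T\delta(\phi)$ has a range of length at most $K$. Subdivide the basic cells so that each of these forms varies by at most $\epsilon/(\rho r)$ on a cell. This gives the stated number of cells.

Let $W$ have columns $W_a=\epsilon Z_{k_a}/(\rho r)$. On a cell,
$$Z(\delta(\phi)-\delta(\bar\phi))=Ws(\phi),$$
where $s(\phi)$ is affine, lies in $[-1,1]^r$, and vanishes at $\bar\phi$.

Apply Lemma 2(i), and bound its sum by $r$ times the largest term. For some $a$ and some $f\in\mathcal C$, the resulting rule satisfies
$$\omega^i(\bar\phi)\le p^T(q+E\bar z)+(\epsilon/\rho)f^TEZ_{k_a}.$$
Every unit coordinate vector belongs to $\mathcal S$. By Lemma 2(ii), the cells have excess $\epsilon/\rho$. The hypothesis is exactly (13) with $\beta=1+\epsilon$. Lemma 1 and Proposition 2 complete the proof. Q.E.D.

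### EC.10. Proof of Theorem 3

*Step 1: from networks to projects.* Take a loopless directed multigraph on $[n]$, with bounds $l_e,u_e>0$. For delays $z$ on its arcs, define
$$\Psi(z)=\max\{z^Tf:\ f\text{ is a circulation},\ -l\le f\le u\}.$$
Reversing an arc swaps its bounds and negates its delay. We may thus assume that every arc $e=(i,j)$ has $i<j$. Choose $B\ge3\|z\|_1$ for all delay vectors under consideration, at both scales.

Construct a project with a dummy start task and the following further tasks.

- For each node $i$, place a *lead* task, an *event* task and a *trail* task in series after the start. The event has duration zero, and the other two have duration $(n+1)B$. The unit crashing cost of the lead is the sum of $l_e$ over arcs leaving $i$. That of the trail is the sum of $l_e$ over arcs entering $i$.
- For each arc $e=(i,j)$, place a task between events $i$ and $j$. It has standard duration $(j-i)B$, delay $z_e$ and unit crashing cost $l_e+u_e$.

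The makespan costs $\sum_el_e$ per unit. Crashing limits equal the standard durations. There is no fast tracking, and crashing needs no reserved capacity.

Let event $i$ finish at time $t_i=iB+\varphi_i$. Let $T$ be the makespan, and let $w_e$ be the crashing of arc task $e$. Feasibility gives
$$\bar w_e:=w_e-z_e+\varphi_j-\varphi_i\ge0 .$$
The lead and trail of node $i$ must be crashed by at least $(n+1)B-t_i$ and $(n+1)B-T+t_i$, respectively. Substituting these bounds cancels $T$, and shows that the cost is at least
$$C_0+l^Tz+\sum_e(u_ew_e+l_e\bar w_e),\tag{EC.5}$$
where $C_0=B\sum_{e=(i,j)}l_e(2n+2+j-i)$.

By linear programming duality, the minimum of the last sum in (EC.5) is $\Psi(z)$. A basic optimal solution has $\varphi_j-\varphi_i=z_e$ on a spanning forest, so we may take $|\varphi_i|\le\|z\|_1$. With $T=(n+1)B$, this solution respects all crashing limits and attains (EC.5). The optimal cost is therefore
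$$C_0+l^Tz+\Psi(z).$$

All factors below have two-point supports and mean zero, which fixes their marginals. We omit the normalization of their ranges, which affects neither problem. With linear disutility, $\mathrm P(t)$ is feasible if and only if
$$C_0+l^Tz^0+\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Psi(z^0+tZ\delta)\le\tau.\tag{EC.6}$$

*Step 2: a bound for the rules.* For each $k$, let $f^k(\delta_k)$ be a random circulation with mean zero and values in $[-l,u]$. We claim that feasibility of (C) implies
$$C_0+l^Tz^0+\sum_k\mathbb E\big[\delta_kZ_k^Tf^k(\delta_k)\big]\le\tau.\tag{EC.7}$$

Take the factors to be independent, and put $f=\sum_kf^k(\delta_k)$. There is only one cell. Each $w_e$ and $\bar w_e$ is therefore a nonnegative function of the form $g=g_0+\sum_kg_k(\delta_k)$. By shifting constants, we may take every term to be nonnegative. Then
$$\mathbb E[gf_e]=\sum_k\mathbb E[g_kf^k_e]\in[-l_e\mathbb Eg,\ u_e\mathbb Eg].$$
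Since $f$ is a circulation,
$$\mathbb E\sum_e(u_ew_e+l_e\bar w_e)\ge\mathbb E[(w-\bar w)^Tf]=\mathbb E[z^Tf]=\sum_k\mathbb E[\delta_kZ_k^Tf^k].$$
By (9)–(11), the expected cost of the rule is at most $\tau$. Together with (EC.5), this proves the claim.

*Step 3: symmetric instances.* Let $l=u$, $z^0=0$ and $\delta_k=\pm1$, so that $\rho=2$. With maxima taken over circulations satisfying $|f|\le u$, put
$$S=\max_f\|Z^Tf\|_1,\qquad U=\sum_k\max_fZ_k^Tf .$$
The supremum in (EC.6) is $tS$, attained by a pair of opposite scenarios. Taking $f^k$ to be $\delta_k$ times a maximizer of $Z_k^Tf$ makes the sum in (EC.7) equal to $U$. With $\tau=C_0+tS$, program (C) thus loses more than $t$ whenever $t<U/S$.

*Part (a).* We adapt the diamond graphs of Newman and Rabinovich (2003) to flows. Start with one ordinary arc of capacity $1$. In each of $L$ rounds, replace every ordinary arc $(i,j)$ of capacity $c$ by the following arcs, using two new nodes $a$ and $b$:

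- four ordinary arcs $(i,a),(i,b),(a,j),(b,j)$, each of capacity $c/2$;
- a *bridge* $(a,b)$ of capacity $c$, which has its own factor with loading $c$.

For $k=0,\dots,L-1$, there are $4^k$ bridges of capacity $2^{-k}$. The network that replaces an ordinary arc can carry that arc's capacity. Each bridge can therefore be saturated, with half of its flow returning through $i$ and half through $j$. Hence $U=L$.

Given a circulation, define the *density* of an ordinary arc of any round as the net flow through its replacement, divided by its capacity. Densities lie in $[-1,1]$, and each is the mean of the densities of its four children. Following uniformly random children therefore gives a martingale. Its increments $\Delta_k$ satisfy $\sum_k\mathbb E\Delta_k^2\le1$.

Write $D_{ia},D_{ib},D_{aj},D_{bj}$ for the children's densities. By conservation at $a$ and $b$, the flow in the bridge has absolute value
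$$\tfrac c4\big(|D_{ia}-D_{aj}|+|D_{ib}-D_{bj}|\big)\le c\,\mathbb E\big[|\Delta_k|\,\big|\,(i,j)\big].$$
Multiplying by the loading $c=2^{-k}$ and summing gives
$$\|Z^Tf\|_1\le\sum_k\mathbb E|\Delta_k|\le\sqrt L .$$
Thus $U/S\ge\sqrt L$.

*Part (b).* Take $r$ disjoint cycles of length two, with unit capacities. On one arc from each cycle, let the loadings of $r$ factors form a Hadamard matrix. Then $U=r^2$, while the Cauchy–Schwarz inequality gives $S\le r^{3/2}$.

*Part (c).* Take a complete binary tree with $n=2^L$ leaves, directed away from the root. Add a hub, an arc from the hub to the root, and an arc from each leaf to the hub. Set $l_e=1$ and $u_e=n$ throughout.

The arc leaving leaf $k$ has its own factor, with loading $1$. This factor equals $1-1/n$ with probability $1/n$, and $-1/n$ otherwise. Thus $\rho=n$. Set $z^0=-t(1-1/n)$ on the arc entering the root, and $z^0=0$ elsewhere.

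Let $\mathcal A$ be the set of leaves whose factor takes its higher value. Write $f_k$ for the flow from leaf $k$ to the hub, and $f_0=\sum_kf_k$ for the flow entering the root. Then
$$(z^0+tZ\delta)^Tf=t\Big(\sum_{k\in\mathcal A}f_k-f_0\Big).$$
The leaves outside $\mathcal A$ are partitioned by at most $1+L|\mathcal A|$ complete subtrees. The flow entering each subtree is at least $-1$. Since $\mathbb E|\mathcal A|=1$, the supremum in (EC.6) is at most $t(1+L)$.

Now let $f^k$ be $n\delta_k$ times the unit flow around the cycle through leaf $k$. Its values on that cycle are $n-1$ and $-1$, and its mean is zero. The sum in (EC.7) equals $n-1$. With $\tau=C_0+l^Tz^0+t(1+L)$, program (C) therefore loses more than $t$ whenever $t<(n-1)/(L+1)$. Q.E.D.

### EC.11. Proof of Theorem 4

Choose a rational $\beta'$ with $\beta<\beta'<17/16$. Håstad (2001) proves that, given a graph and a number $k>0$, it is NP-hard to distinguish a maximum cut of at least $k$ from a maximum cut of at most $k/\beta'$.

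Delete isolated vertices, orient the edges arbitrarily, and give each edge capacity $1$. Join a new hub to each vertex by an arc whose capacity is the degree of that vertex. Give each hub arc its own factor $\pm1$, with loading $1$. Construct the symmetric project instance of EC.10. It has polynomial size, with $\rho=2$ and $r=J=0$.

The flow in a hub arc equals the net outflow of its vertex along the original edges. The capacities of the hub arcs are therefore redundant, and
$$S=\max_{s\in\{\pm1\}^n}\sum_{\{i,j\}\text{ an edge}}|s_i-s_j| ,$$
which is twice the maximum cut.

Set $\tau=C_0+2k\beta/\beta'$. If the maximum cut is at least $k$, then $\mathrm P(1)$ is infeasible by (EC.6). If it is at most $k/\beta'$, then $\mathrm P(\beta)$ is feasible. An algorithm as in the statement would thus reduce a coNP-hard problem to MILP feasibility. The latter belongs to NP, so NP = coNP. Q.E.D.
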